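# A SHORT PROOF OF THE OPTIMAL VOLUME FORMULA FOR THE LAPLACE-METROPOLIS METHOD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Huang, Hsiao and Chang found the correction radius that minimizes the leading terms of the mean square relative error (MSRE) of the volume-corrected Laplace-Metropolis estimator. We give a short proof of their formula in all dimensions at once. We assume independent posterior draws, a fixed center and scale matrix, and a posterior density that is positive and twice continuously differentiable near the center. The proof rests on an exact identity for the MSRE and a single Taylor expansion. Whenever the formula is finite, the identity also tells us precisely when it is asymptotic to the minimizer of the exact MSRE. We point out that the formula is always infinite when the center is the mode and the scale matrix is the inverse Hessian.

**Key words and phrases:** Laplace approximation, marginal likelihood, mean square relative error, truncated normal distribution, volume correction.

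## 1. Introduction

Bayesian model comparison depends on the marginal probability $C=\int p(y\mid\theta)p(\theta)\,\mathrm d\theta$, which is seldom available in closed form. Laplace's method replaces the posterior by a normal density (see, for instance, Tierney and Kadane (1986)). The Laplace-Metropolis method takes the center and scale of that density from a posterior simulation (Lewis and Raftery (1997)). DiCiccio *et al.* (1997) corrected the resulting estimate by comparing the normal probability $\alpha$ of an ellipsoid with the fraction of simulated points that fall in it.

Huang, Hsiao and Chang (2003), hereafter HHC, asked how large this ellipsoid should be. Their main theorem gives the radius that minimizes the leading terms of the MSRE. They obtained it by expanding the quotient of a kernel density estimate and a smoothed normal density. In this article we show that the quotient need not be expanded. The true constant divided by its estimate is a multiple of a binomial count, and its mean is exactly the average of one function under a truncated normal law. The theorem follows from the Taylor expansion of that function.

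Section 2 recalls the estimator and the earlier derivations. Section 3 states the theorem and three supplementary propositions. Section 4 uses a $t$ posterior to show in what sense the radius is, and is not, optimal. Section 5 compares the proofs. The Appendix begins with the proof of the main theorem, which uses none of the propositions.

## 2. Literature review

### 2.1 Volume-corrected Laplace-Metropolis method

Write $p(y\mid\theta)p(\theta)=e^{-n\ell(\theta)}$ for $\theta\in R^d$, with value zero outside the parameter space. The posterior density is $f(\theta)=p(\theta\mid y)=e^{-n\ell(\theta)}/C$. Given a center $\theta^*$ and a positive definite matrix $\Sigma^*$, let $\phi$ be the $N(\theta^*,\Sigma^*)$ density, and put

$$
B=\{\theta:(\theta-\theta^*)^t(\Sigma^*)^{-1}(\theta-\theta^*)\le\delta^2\},\qquad \alpha=\int_B\phi,\qquad P=\int_B f .
$$

Let $\hat P$ be the fraction of $m$ posterior draws that lie in $B$. The estimator of DiCiccio *et al.* (1997) and its MSRE are

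$$
\hat C=\frac{e^{-n\ell(\theta^*)}}{\phi(\theta^*)}\cdot\frac{\alpha}{\hat P},\qquad M_m(\delta)=E\,(C/\hat C-1)^2, \tag{2.1}
$$

with $C/\hat C=0$ when $\hat P=0$. The value $\delta=\infty$, for which $B=R^d$, gives the uncorrected approximation. In the classical Laplace method, $\theta^*$ is the posterior mode and

$$
\Sigma^*=\{n\ell^{(2)}(\theta^*)\}^{-1}, \tag{2.2}
$$

where the superscript $(2)$ denotes the matrix of second derivatives. In simulation, the posterior covariance is a common substitute for (2.2).

### 2.2 Derivations by kernel methods

HHC regard $\hat P/\mathrm{vol}(B)$ as a density estimate with a uniform kernel. They use the asymptotic bias and variance of such estimates, and evaluate the second moment of the kernel by a beta integral. They then expand $\alpha/\mathrm{vol}(B)$ separately and linearize the quotient of the two expansions. We know of no later proof of their theorem.

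The closest other work is in semiparametric density estimation. The quantity $\phi(\theta^*)\hat P/\alpha$ is a locally constant correction of a parametric start in the sense of Hjort and Jones (1996). They derive bias and variance expansions from a general theory of local estimating equations. Hjort and Glad (1995) study a different estimator, which weights each draw by the reciprocal of the start density. They express its bias through the second derivative of the ratio of the true density to the start. We owe to them the idea of expanding this ratio.

Our other ingredients are classical. The exact moments of a window count were used by Rosenblatt (1956), and the moments of an elliptically truncated normal law were given by Tallis (1963). Averaging a Taylor polynomial over a ball is the device behind Pizzetti's mean value formula. The few facts we need are derived in the Appendix. For the choice of an ellipsoid for a different estimator, the truncated harmonic mean, see Metodiev *et al.* (2023).

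## 3. Optimal volume correction

The data, and hence $n$, are fixed throughout.

**ASSUMPTIONS.** (a) The constant $C$ is finite, and $f$ is positive and twice continuously differentiable near $\theta^*$. (b) The point $\theta^*$ and the positive definite matrix $\Sigma^*$ are fixed. (c) The $m$ draws are independent with density $f$.

Conditions (i)–(iii) of HHC imply (a), and we do not need their unimodality. Their proof also treats $\theta^*$ and $\Sigma^*$ as fixed, and it uses the variance formula for independent draws. The choice (2.2) is allowed here but not required.

### 3.1 The univariate case

Write $\Sigma^*=(\sigma^*)^2$ and $\kappa=1+(\sigma^*)^2f''(\theta^*)/f(\theta^*)$.

**THEOREM 3.1** (HHC, Theorem 3.1). *Under (a)–(c) with $d=1$, the leading terms of $M_m(\delta)$ as $\delta\to0$ are $\kappa^2\delta^4/36+\{2m\sigma^*f(\theta^*)\delta\}^{-1}$. Their sum is minimized at*

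$$
\delta_{opt}=\left\{\frac{4.5\,f(\theta^*)}{m\sigma^*[(\sigma^*)^2f''(\theta^*)+f(\theta^*)]^2}\right\}^{1/5},
$$

*which is read as $\infty$ when $\kappa=0$.*

This is the case $d=1$ of the next theorem, which also specifies the remainders.

### 3.2 The multivariate case

Put

$$
\kappa=d+\frac{\operatorname{tr}(\Sigma^*f^{(2)}(\theta^*))}{f(\theta^*)},\qquad a=\frac{f(\theta^*)\,\pi^{d/2}|\Sigma^*|^{1/2}}{\Gamma(d/2+1)},
$$

so that $f(\theta^*)\,\mathrm{vol}(B)=a\delta^d$.

**THEOREM 3.2** (HHC, Theorem 3.2). *Under (a)–(c), as $\delta\to0$,*

$$
M_m(\delta)=\frac{\kappa^2+o(1)}{4(d+2)^2}\,\delta^4+\frac{1+o(1)}{ma\delta^d}, \tag{3.1}
$$

*where neither $o(1)$ term depends on $m$. Let $A_m(\delta)$ be the right side with these terms deleted. If $\kappa\neq0$, the unique minimizer of $A_m$ over $\delta>0$ is*

$$
\delta_{opt}=\left\{\frac{d(d+2)^2}{ma\kappa^2}\right\}^{1/(d+4)}
=\left(\frac{d(d+2)^2f(\theta^*)\,\Gamma(d/2+1)}{m\pi^{d/2}|\Sigma^*|^{1/2}\{\operatorname{tr}(\Sigma^*f^{(2)}(\theta^*))+d\,f(\theta^*)\}^2}\right)^{1/(d+4)}. \tag{3.2}
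$$

*If $\kappa=0$, then $A_m$ is strictly decreasing and $\delta_{opt}=\infty$.*

Formula (3.2) is equation (3.8) of HHC, and up to a constant factor $A_m$ is the function minimized in their proof. Their invariance property follows with no further calculation, and it holds for the exact MSRE as well.

**PROPOSITION 3.1.** *Under (a)–(c), both $M_m$ and $\delta_{opt}$ are unchanged by an invertible transformation $\eta=T\theta+b$, when the center and scale become $T\theta^*+b$ and $T\Sigma^*T^t$.*

*Implementation.* At an interior mode, $f^{(2)}(\theta^*)=-nf(\theta^*)\ell^{(2)}(\theta^*)$. Hence $\kappa=d-n\operatorname{tr}(\Sigma^*\ell^{(2)}(\theta^*))$, which does not involve $C$. When $\ell^{(2)}$ can be evaluated, only $f(\theta^*)$ requires a pilot estimate.

### 3.3 Scope of the formula

The next result, which is not in HHC, passes from $A_m$ to the exact MSRE. Let $r(\delta)=E(C/\hat C)$, which does not depend on $m$.

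**PROPOSITION 3.2.** *Assume (a)–(c) and $\kappa\ne0$, and fix $D\in(0,\infty]$. Then $M_m$ attains its minimum on $(0,D]$. For any choice of minimizers $\delta_m$, we have $\delta_m/\delta_{opt}\to1$ as $m\to\infty$ if and only if $r(\delta)\neq1$ for all $\delta\in(0,D]$. This condition holds for all sufficiently small $D$.*

HHC observe that $\delta_{opt}=\infty$ for a normal posterior. With the scale (2.2), this happens for every posterior satisfying (a). At the mode, therefore, (3.2) can be finite only for some other scale, such as the posterior covariance. For (2.2) one needs the next term of the bias. To describe it, define

$$
g(z)=e^{|z|^2/2}\,\frac{f(\theta^*+(\Sigma^*)^{1/2}z)}{f(\theta^*)} . \tag{3.3}
$$

This is the ratio $f/\phi$ in standardized coordinates, scaled so that $g(0)=1$.

**PROPOSITION 3.3.** *Assume (a)–(c), with $\theta^*$ a mode and $\Sigma^*$ given by (2.2). Then $\kappa=0$. Suppose also that $f$ has four continuous derivatives near $\theta^*$, and let $\lambda=\sum_{i,j}\partial_i^2\partial_j^2g(0)$. Then, as $\delta\to0$,*

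$$
M_m(\delta)=\frac{\lambda^2+o(1)}{64(d+2)^2(d+4)^2}\,\delta^8+\frac{1+o(1)}{ma\delta^d}.
$$

*If $\lambda\ne0$, the sum of the leading terms is minimized at*

$$
\delta=\left\{\frac{8d(d+2)^2(d+4)^2}{ma\lambda^2}\right\}^{1/(d+8)} .
$$

## 4. Examples

Take $e^{-n\ell(\theta)}=(1+\theta^2)^{-2}$ and $\theta^*=0$. The posterior is a $t(3)$ distribution scaled to unit variance, and

$$
C=\pi/2,\qquad \kappa=1-4(\sigma^*)^2,\qquad a=4\sigma^*/\pi,\qquad r(\infty)=\sqrt{\pi/8}\,/\sigma^* .
$$

*Example 4.1.* Let $\sigma^*=1$, the posterior standard deviation. Then $\delta_{opt}=\{\pi/(4m)\}^{1/5}$. As a function of $u=z^2$, $\log g=u/2-2\log(1+u)$ is convex, starts from zero with negative slope, and tends to infinity. By (A.1) below, $\alpha(r-1)=\int_{-\delta}^{\delta}(g-1)\phi$. This integral therefore first decreases from zero and then increases to $\sqrt{\pi/8}-1<0$. Thus $r<1$ on $(0,\infty]$, and by Proposition 3.2 the global minimizer of the exact MSRE is asymptotic to $\delta_{opt}$.

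*Example 4.2.* Let $\sigma^*=0.6$. Then $\kappa<0$, so $r<1$ for small $\delta$ by (A.3) below, while $r(\infty)>1$. Hence $r=1$ at some finite radius, and the global minimizer is not asymptotic to $\delta_{opt}$.

*Example 4.3.* Let $\sigma^*=1/2$, the choice (2.2). Then $\delta_{opt}=\infty$, and $M_m(\infty)=(\sqrt{\pi/2}-1)^2$ for every $m$. Here $g(z)=1+z^4/16+O(z^6)$, so $\lambda=3/2$. Proposition 3.3 gives the radius $(400\pi/m)^{1/9}$, at which the MSRE tends to zero at rate $m^{-8/9}$.

The last two examples show that the theorem of HHC has to be read as a statement about the leading terms, as it is in their proof. As an unrestricted statement about the exact MSRE it would be false.

## 5. Concluding remarks

The proof of Theorem 3.2 saves work in three places. First, the binomial variance gives the exact identity (A.2), so no results on kernel estimation are needed. Second, $\alpha$ is absorbed as the normalizing constant of a truncated normal law. This removes both the expansion of $\alpha$ and the linearization of a quotient. Third, the factor $1/(d+2)$ comes from integrating two powers of the radius, in place of slicing the ball and evaluating a beta integral.

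The argument also explains the denominator of (3.2): $\kappa$ is the Laplacian of the density ratio $g$ at the origin. It vanishes under (2.2) because that choice matches the curvature of the normal density to that of the posterior.

Independence enters only through the variance of $\hat P$. For dependent draws with common density $f$, the same leading terms result whenever $\operatorname{Var}\hat P=\{1+o(1)\}P/m$, which is the variance formula (A.6) of HHC. Like HHC, we do not establish that formula for Markov chains, nor do we treat the effect of estimating $\theta^*$ and $\Sigma^*$ from the same draws.

## Appendix: Theoretical details

PROOF FOR THEOREMS 3.1 AND 3.2. Let $Z$ be a standard normal vector in $R^d$ conditioned on $|Z|\le\delta$, so that $\theta^*+(\Sigma^*)^{1/2}Z$ has density $\phi/\alpha$ on $B$. With $g$ as in (3.3), put

$$
r=E\,g(Z)=\frac{\phi(\theta^*)}{f(\theta^*)}\int_B\frac f\phi\cdot\frac\phi\alpha=\frac{\phi(\theta^*)\,P}{f(\theta^*)\,\alpha}. \tag{A.1}
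$$

Since $e^{-n\ell(\theta^*)}=Cf(\theta^*)$, definition (2.1) says that $C/\hat C=r\hat P/P$. The count $m\hat P$ is binomial$(m,P)$. Hence $E(C/\hat C)=r$ and, exactly,

$$
M_m(\delta)=(r-1)^2+\frac{r^2(1-P)}{mP}. \tag{A.2}
$$

Now let $\delta\to0$. By symmetry, $EZ=0$ and $EZZ^t=cI$ for a scalar $c$. Since $e^{-s^2/2}\to1$ uniformly on $[0,\delta]$, polar coordinates give

$$
c=\frac{E|Z|^2}{d}=\frac{\int_0^\delta s^{d+1}e^{-s^2/2}\,\mathrm ds}{d\int_0^\delta s^{d-1}e^{-s^2/2}\,\mathrm ds}\sim\frac{\delta^2}{d+2}.
$$

At the origin $e^{|z|^2/2}$ has gradient zero and Hessian $I$, so the product rule gives $\operatorname{tr}g^{(2)}(0)=\kappa$. Take expectations in the second order Taylor expansion of $g$, whose remainder is $o(\delta^2)$ uniformly on $|z|\le\delta$:

$$
r-1=\frac{c\kappa}{2}+o(\delta^2)=\frac{\kappa\,\delta^2}{2(d+2)}+o(\delta^2). \tag{A.3}
$$

Also $P\sim a\delta^d$, by continuity of $f$. Substituting in (A.2) gives (3.1), and the remainders are free of $m$ because $r$ and $P$ are. Finally,

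$$
\delta^{d+1}A_m'(\delta)=\frac{\kappa^2\delta^{d+4}}{(d+2)^2}-\frac{d}{ma}.
$$

If $\kappa\neq0$, this changes sign once, from negative to positive, at (3.2). If $\kappa=0$, it is always negative. This proves Theorem 3.2. For $d=1$ we have $a=2\sigma^*f(\theta^*)$, which gives Theorem 3.1. $\square$

PROOF FOR PROPOSITION 3.1. The transformation carries $B$ to the corresponding ellipsoid for $\eta$, and it multiplies $f$ and $\phi$ by the same Jacobian. Thus $P$, $\alpha$ and, by (A.1), $r$ are the same functions of $\delta$ as before. They determine $M_m$ through (A.2). They also determine $a=\lim_{\delta\to0}P/\delta^d$ and $\kappa=2(d+2)\lim_{\delta\to0}(r-1)/\delta^2$, and hence $\delta_{opt}$. $\square$

PROOF FOR PROPOSITION 3.2. The functions $P$ and $\alpha$ are positive and continuous on $(0,\infty]$, so $r$ and $M_m$ are continuous there. Since $M_m(\delta)\to\infty$ as $\delta\to0$, a minimizer exists. The last assertion of the proposition follows from (A.3).

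Since $\kappa\ne0$, (3.1) shows that $M_m(\delta)/A_m(\delta)\to1$ as $\delta\to0$, uniformly in $m$. By (3.2), $\delta_{opt}\to0$, the value $A_m(\delta_{opt})$ is a positive constant times $m^{-4/(d+4)}$, and

$$
\frac{A_m(t\delta_{opt})}{A_m(\delta_{opt})}=\psi(t):=\frac{d\,t^4+4t^{-d}}{d+4}.
$$

Suppose that $r\ne1$ on $(0,D]$. For large $m$,

$$
\{r(\delta_m)-1\}^2\le M_m(\delta_m)\le M_m(\delta_{opt})\to0 .
$$

As $|r-1|$ is bounded away from zero on each compact interval $[\varepsilon,D]$ of $(0,\infty]$, it follows that $\delta_m\to0$. Therefore

$$
\psi(\delta_m/\delta_{opt})=\{1+o(1)\}\frac{M_m(\delta_m)}{M_m(\delta_{opt})}\le1+o(1).
$$

The function $\psi$ decreases strictly to $\psi(1)=1$ and then increases strictly, so $\delta_m/\delta_{opt}\to1$.

Conversely, suppose that $r(\delta_0)=1$ for some $\delta_0\in(0,D]$. Then (A.2) gives $M_m(\delta_m)\le M_m(\delta_0)=O(m^{-1})$. This excludes $\delta_m/\delta_{opt}\to1$, which would make $M_m(\delta_m)$ of exact order $m^{-4/(d+4)}$. $\square$

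PROOF FOR PROPOSITION 3.3. Near the origin,

$$
\log g(z)=|z|^2/2-n\ell(\theta^*+(\Sigma^*)^{1/2}z)+n\ell(\theta^*).
$$

Since $\theta^*$ is a mode and (2.2) holds, this function has zero gradient and zero Hessian at the origin. So does $g$, and hence $\kappa=\operatorname{tr}g^{(2)}(0)=0$.

Now expand $g$ to fourth order in (A.1). The cubic terms have mean zero by symmetry. Both $Z$ and an unconditioned standard normal vector $N$ have uniform direction independent of length. Their fourth moments therefore differ only by the factor

$$
\frac{E|Z|^4}{E|N|^4}\sim\frac{d\,\delta^4/(d+4)}{d(d+2)}=\frac{\delta^4}{(d+2)(d+4)} .
$$

The three pairings in a fourth normal moment give $E\sum_{i,j,k,l}\partial_i\partial_j\partial_k\partial_lg(0)\,N_iN_jN_kN_l=3\lambda$. Dividing by $4!$, we obtain

$$
r-1=\frac{\lambda\,\delta^4}{8(d+2)(d+4)}+o(\delta^4).
$$

The stated expansion follows from (A.2). The derivative of its leading part, multiplied by $\delta^{d+1}$, is

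$$
\frac{\lambda^2\delta^{d+8}}{8(d+2)^2(d+4)^2}-\frac{d}{ma}.
$$

For $\lambda\neq0$ this changes sign once, from negative to positive, at the stated radius. $\square$
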